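# Exact approximation ratios for mobile multi-agent sensing with a bounded detection level

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multi-agent systems; Submodular functions; Greedy algorithms; Curvature; Approximation ratio

**Abstract.** Lee, Kim and Moon (2021) bounded the approximation ratio of the sequential greedy algorithm for mobile multi-agent sensing by means of a curvature $c_1$ and a residual gain $c_2$. We study the problem in terms of its level $c$, the largest probability with which the agents can jointly detect an event at one node. The level equals $c_1$ under a mild regularity condition. We show that the sequential greedy algorithm has ratio $1-cc_2/(1+c_2)$, which is exact for worst-case order and tie-breaking. We then design a greedy algorithm that is given $c$ and attains the best ratio of any deterministic one-pass algorithm with that information. This ratio exceeds $1-c/e$ for $0<c\le 0.82$. Finally, for every $0<c<1$, an offline polynomial-time algorithm approaches a ratio $\gamma(c)>1-c/e$, where $\gamma(c)=1-c/8+O(c^2)$. If arbitrary detection probabilities are allowed, beating $\gamma(c)$ by a constant is NP-hard.

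## 1. Introduction

Teams of mobile sensors are used for surveillance, environmental monitoring and target tracking. In such a team, each agent can reach only certain positions, and its chance of detecting an event decays with distance. Lee et al. (2021) formulated the choice of positions as the mobile multi-agent sensing problem, in which a monotone submodular function is maximized under a partition matroid constraint.

Their main theorem concerns the sequential greedy algorithm, where the agents choose positions one after another. It gives the ratio $1/(1+h)$ with $h=c_1c_2/(1-c_1)$, alongside the classical curvature ratio $1/(1+c_1)$. The instances used to show tightness of $1/(1+h)$ all have $h=0$. The true worst case is therefore left open, as is the power of other sequential rules.

In this paper, we answer both questions in terms of the level $c$, the largest joint detection probability attainable at a node. We call an instance *regular* if some node of level $c$ can be sensed from two different positions of one agent. Regular instances have $c=c_1$. Our main observation is that the algorithm and the optimal solution draw on the same limited sensing capacity at each node. This leads to three results.

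1. The sequential greedy algorithm has ratio $1-cc_2/(1+c_2)\ge 1-c/2$. For all $0<c<1$ and $0<c_2\le1$, this is tight on regular planar instances, with worst-case order and tie-breaking (Theorem 1). Without regularity, $h$ can still be replaced by $c_1c_2$ (Lemma 3).
2. A greedy pass on a modified objective, built from $c$, has an explicit ratio $\alpha(c)\ge 1-c/(2+\sqrt{3(1-c)})$. For $0<c<1$, no deterministic one-pass algorithm that is told $c$ does better, even with four agents in the plane (Theorem 2).
3. For $0<c<1$, a greedy pass guided by a linear program approaches a ratio $\gamma(c)>1-c/e$. This is optimal for arbitrary detection probabilities unless P = NP (Theorem 3). We do not claim this hardness for planar instances.

### 1.1. Related work

Under a matroid constraint, the greedy algorithm has ratio $1/2$ (Fisher et al., 1978), and $1/(1+\kappa)$ for total curvature $\kappa$ (Conforti and Cornuéjols, 1984). With a uniformly random order of agents, the sequential version has expected ratio at least $0.5096$ (Buchbinder et al., 2018). Welikala and Cassandras (2024) review further curvature bounds for sensor coverage.

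Sviridenko et al. (2017) obtained the ratio $1-\kappa/e-\varepsilon$, which is optimal in the value oracle model. Total curvature and level are different parameters. The former averages over nodes and may be smaller than $c$, but it tends to 1 when many nearly identical positions are available. We use $1-c/e$ as the corresponding benchmark.

The closest results concern objectives in which the value of a node depends only on the number of agents covering it. For such objectives with curvature $C$, Konda et al. (2022) showed that one greedy pass has ratio exactly $1/(1+C)$, and that optimally designed utilities raise it to $1-C/2$. Barman et al. (2020) gave tight polynomial-time ratios, including $(1-e^{-p})/p$ when all nonzero detection probabilities equal $p$. Here the probabilities are heterogeneous, and their joint effect is bounded.

Several of our tools are borrowed. Optimizing a modified objective is the idea behind utility design (Gairing, 2009; Konda et al., 2022) and non-oblivious local search (Filmus and Ward, 2014). The quantity $\gamma(c)$ is a correlation gap in the sense of Agrawal et al. (2010). Our relax-and-round scheme and hardness reduction follow the pattern of Barman et al. (2020), whose reduction builds on Feige (1998). The new ingredients are the inequalities in Lemmas 2, 4 and 5 and the tight planar instances.

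Section 2 fixes the model. Section 3 gives the algorithms and proves their ratios. Section 4 compares the ratios numerically, and Section 5 concludes.

## 2. Problem statement

There are $M$ agents and $N$ nodes. Node $j$ has event probability $E_j>0$. Agent $i$ has a finite nonempty strategy set $\mathcal X_i$, and these sets are disjoint. Strategy $x$ detects an event at node $j$ with probability $p(x,j)$. For a set $S$ of strategies, let

$$Q_j(S)=\prod_{x\in S}(1-p(x,j)),\qquad P_j(S)=1-Q_j(S),\qquad f(S)=\sum_jE_jP_j(S).$$

A set is *feasible* if it has at most one strategy of each agent, and *full* if it has exactly one. The goal is to maximize $f$ over feasible sets. The function $f$ is monotone and submodular (Lee et al., 2021, Theorem 1).

We write $\rho_x(S)=f(S\cup\{x\})-f(S)$. For a full set $S$, the strategy of agent $t$ is $S_t$, and $S_{<t}=\{S_1,\dots,S_{t-1}\}$. Throughout, $O$ is a full optimal set.

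An instance is *planar* if the nodes are points of $\mathbb R^2$, each $\mathcal X_i$ is an arbitrary finite set of positions, and sensing follows the Elfes model. That is, agent $i$ detects at distance $\ell$ with probability $e^{-\lambda_i\ell}$ if $\ell\le\delta_i$, and with probability 0 otherwise. Our guarantees hold for arbitrary $p(x,j)\in[0,1]$.

**Definition 1.** The *level* of node $j$ and the level of the instance are

$$d_j=1-\prod_{i=1}^M\Big(1-\max_{x\in\mathcal X_i}p(x,j)\Big),\qquad c=\max_jd_j .$$

Thus $d_j$ is the maximum of $P_j$ over feasible sets. We ignore nodes of level 0 and assume $c>0$. The curvature of Lee et al. (2021) is

$$c_1=\max\Big\{1-\frac{P_j(S\cup\{x\})-P_j(S)}{p(x,j)}\ :\ S\text{ feasible},\ x\notin S,\ p(x,j)>0\Big\}.$$

**Lemma 1.** *We have $c_1\le c$, with equality for regular instances.*

**Proof.** The expression being maximized equals $P_j(S)$, so $c_1\le c$. In a regular instance, take a node $j$ of level $c$ that is sensed by two strategies of one agent. A feasible set with $P_j(S)=c$ omits one of them, which serves as $x$. □

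## 3. Algorithms and approximation ratios

Each algorithm below fixes the strategies in the order $1,\dots,M$. The numbering of the agents and the tie-breaking are arbitrary.

### 3.1. Sequential greedy algorithm

> **Algorithm 1.** For $t=1,\dots,M$, choose $G_t\in\arg\max_{x\in\mathcal X_t}\rho_x(G_{<t})$.

This is Algorithm 2 of Lee et al. (2021). Their second parameter is defined from its output $G$ by

$$c_2=\frac1{f(G)}\sum_{t=1}^M\max_{x\in\mathcal X_t}\rho_x(G).$$

For $x\in\mathcal X_t$ we have $\rho_x(G)\le\rho_x(G_{<t})\le\rho_{G_t}(G_{<t})$, so $c_2\le1$.

### 3.2. Potential greedy algorithm

A *one-pass* algorithm knows the nodes and their event probabilities. It sees the strategies of agent $t$ only at step $t$ and must then choose one irrevocably. Our one-pass algorithm needs some constants. For $\theta\in[2/3,1]$, put

$$k=1-(1-\theta)\sqrt{(2+\theta)/\theta^3}.$$

Since $(1-k)^2=1-3\theta^{-2}+2\theta^{-3}$ decreases from 1 to 0, the number $k$ increases from 0 to 1. Hence each $c\in(0,1]$ determines a unique $\theta$ with $\theta^3k^2=1-c$. For this $\theta$, define

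$$q=1-c,\qquad s=\theta k,\qquad \beta=2-k,\qquad \alpha(c)=1/\beta .$$

The definition of $k$ and the identity $k(2-k)=(3\theta-2)/\theta^3$ give

$$q=\theta s^2,\qquad \beta c=2+k-3s,\qquad \theta(1-k)\ge1-\theta,\qquad k\le\theta. \tag{1}$$

Writing $\beta c=2(1-k)+3k(1-\theta)$ and $1-\alpha(c)=(1-k)/\beta$, we obtain

$$\alpha(c)=1-\frac{c}{2+3\sqrt{(1-c)/(2+\theta)}}\ \ge\ 1-\frac c{2+\sqrt{3(1-c)}}. \tag{2}$$

The potential of a node with miss probability $b$ is

$$V_c(b)=\int_b^1\max\{1,\sqrt{k/y},\,s/y\}\,dy. \tag{3}$$

For $c=1$ this is $1-b$. For $c<1$ it equals

$$V_c(b)=\begin{cases}1-b,&k\le b\le1,\\ 1+k-2\sqrt{kb},&\theta s\le b\le k,\\ 1+k-2s+s\ln(\theta s/b),&0<b\le\theta s.\end{cases}$$

> **Algorithm 2.** The input includes bounds $\bar d_j\in[d_j,1]$, for example $\bar d_j=c$. Let
> $$W_j=\alpha(\bar d_j)V_{\bar d_j},\qquad \Phi(S)=\sum_jE_jW_j(Q_j(S)).$$
> For $t=1,\dots,M$, choose $S_t\in\arg\max_{x\in\mathcal X_t}\Phi(S_{<t}\cup\{x\})$.

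Like Algorithm 1, it evaluates each strategy once.

### 3.3. Guided greedy algorithm

The third algorithm sees the whole instance, given by rational data. Fix a rational $\varepsilon\in(0,1)$. For each node $j$, build a network with layers $0,\dots,M$. The states in each layer are the multiples of $\eta_j=\varepsilon d_j/(MN)$ in $[0,d_j]$. For each $x\in\mathcal X_i$, an arc labelled $x$ joins state $y$ of layer $i-1$ to the largest state of layer $i$ not exceeding $y+(1-y)p(x,j)$.

> **Algorithm 3.**
>
> (i) Solve the following linear program. It has a variable $\xi_x$ for each strategy and, in each network, a unit flow from state 0 of layer 0 to layer $M$. In every network, the arcs labelled $x$ carry total flow $\xi_x$. The objective is to maximize $\sum_jE_jz_j$, where $z_j$ is the mean final state of flow $j$.
>
> (ii) Put $\bar p_{ij}=\sum_{x\in\mathcal X_i}\xi_xp(x,j)$. For $t=1,\dots,M$, choose
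> $$S_t\in\arg\max_{x\in\mathcal X_t}\sum_jE_j\,p(x,j)\,Q_j(S_{<t})\prod_{i>t}(1-\bar p_{ij}).$$

Each layer has at most $MN/\varepsilon+1$ states. The running time is thus polynomial in the input size and $1/\varepsilon$.

### 3.4. Approximation ratio of the sequential greedy algorithm

**Theorem 1.** *On every instance, Algorithm 1 satisfies*

$$\frac{f(G)}{f(O)}\ \ge\ 1-\frac{c\,c_2}{1+c_2}\ \ge\ 1-\frac c2 .$$

*For every $c\in(0,1)$ and $c_2\in(0,1]$, there are runs on regular planar instances with exactly these parameters whose ratios converge to the first bound.*

**Proof.** We begin with a lemma that is also used for Algorithm 2. For a node $j$ and a full set $S$, write

$$a_t=1-p(S_t,j),\quad r_t=1-p(O_t,j),\quad a_{<t}=\prod_{i<t}a_i,\quad a=Q_j(S),\quad r=Q_j(O).$$

Let $\tau_0=\prod_t\min\{a_t,r_t\}$. Comparing the factors agent by agent gives

$$r\ge\tau_0\ge1-d_j,\qquad \tau_0\ge Q_j(S\cup O)\ge ar. \tag{4}$$

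**Lemma 2.** *Let $d_j<1$, and let $V:(0,1]\to\mathbb R$ be such that $\ell\mapsto V(e^{-\ell})$ is concave. For every $\tau\in(0,\tau_0]$,*

$$\sum_{t=1}^M\big[V(a_{<t}r_t)-V(a_{<t})\big]\ \ge\ V(\tau)-V(\tau/r).$$

**Proof.** Put $b_t=\tau/(r_t\cdots r_M)$ and $b_{M+1}=\tau$. Since $\tau\le\tau_0\le a_{<t}r_t\cdots r_M$, we have $b_t\le a_{<t}$. By the concavity assumption, $V(br_t)-V(b)$ is nondecreasing in $b$. The $t$-th term is therefore at least $V(b_{t+1})-V(b_t)$, and these differences telescope. □

Submodularity gives $f(G\cup O)\le(1+c_2)f(G)$, which proves the first bound when $c=1$. Let $c<1$. For $u\in[0,1]$, set $\mu=u^2/(1-c)$ and $\nu=(1-u)^2/c$. The Cauchy–Schwarz inequality gives $\mu+\nu\ge1$. We claim that

$$1-r\ \le\ \mu\,\frac{\tau(1-r)}r+\nu(1-\tau)\qquad\text{for }1-c\le\tau\le r. \tag{5}$$

The right side is affine in $\tau$, so it suffices to check the endpoints. At $\tau=r$ it equals $(\mu+\nu)(1-r)$. At $\tau=1-c$ it equals $1-r+(u-r)^2/r$. This proves (5).

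Take $S=G$ and $\tau=\tau_0$. Lemma 2 with $V(b)=1-b$ and Inequality (4) yield

$$\frac{\tau_0(1-r)}r\le\sum_t\big[P_j(G_{<t}\cup\{O_t\})-P_j(G_{<t})\big],\qquad 1-\tau_0\le P_j(G\cup O).$$

Insert these into (5), multiply by $E_j$ and sum over $j$. By the greedy rule,

$$f(O)\le\mu\sum_t\rho_{O_t}(G_{<t})+\nu f(G\cup O)\le\big(\mu+\nu(1+c_2)\big)f(G).$$

Let $\Gamma=1-c+c/(1+c_2)$ and choose $u=(1-c)/\Gamma$. Then $\mu+\nu(1+c_2)=1/\Gamma$, which is the first bound. The second follows from $c_2\le1$.

We turn to tightness. Given $c$ and $c_2$, put

$$g=\frac{cc_2}{1+c_2},\qquad g'=\frac{c-g}{1-g},\qquad \ell=\frac{\ln g'}{\ln g}.$$

Then $0<g<g'<1$ and $0<\ell<1$. Moreover, $(1-g)(1-g')=1-c$ and $c_2(1-g)g'=g$. All agents have radius 1 and decay factor $-\ln g$, so distances 1 and $\ell$ give probabilities $g$ and $g'$. For $m\ge2$, consider the following instance.

- For $1\le t\le m$, node $u_t=(4t,1)$ has event probability $c_2$, and node $v_t=(4t,-1)$ has event probability $1-c_2$. The nodes $v_t$ are omitted if $c_2=1$. Node $u_0=(0,1)$ has event probability $c_2(1-g)$.
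- Agent $t\le m$ has a forward position $(4t,0)$, which senses only $u_t$ and $v_t$, with probability $g$. It also has two backward positions $(4t-4\pm\ell,1)$, which sense only $u_{t-1}$, with probability $g'$.
- Agent $m+t$ has the single position $(4t,-1-\ell)$, which senses only $v_t$, with probability $g'$.

The level is $c$, and node $u_1$ shows that the instance is regular. If all earlier agents moved forward, every position of agent $t\le m$ has gain $g$. So the algorithm may always move forward, and then

$$f(G)=m\big(c_2g+(1-c_2)c\big)=m(c-g).$$

Each backward position still has gain $g$ with respect to $G$. The second parameter of this run is therefore $g/(c-g)=c_2$. Moving the first $m$ agents backward gives the value $g'(m-c_2g)$. The ratio is thus at most $(1-g)m/(m-c_2g)$, which tends to $1-g$. □

The next lemma covers instances with $c_1<c$. Its proof adapts the argument of Conforti and Cornuéjols (1984).

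**Lemma 3.** *On every instance, $f(O)\le(1+c_1c_2)f(G)$.*

**Proof.** Let $\Delta=f(G\cup O)-f(G)$, so that $\Delta\le c_2f(G)$. By submodularity and the greedy rule,

$$\Delta\le\sum_{t:\,O_t\ne G_t}\rho_{G_t}(G_{<t})\le f(G\setminus O).$$

A node sensed by a strategy of $G\setminus O$ has $P_j(O)\le c_1$. Hence

$$f(G\cup O)-f(O)=\sum_jE_jQ_j(O)P_j(G\setminus O)\ge(1-c_1)\Delta .$$

It follows that $f(O)\le f(G)+c_1\Delta$. □

For $0<c_1<1$ and $0<c_2\le1$, the bounds are ordered as

$$\max\Big\{\frac1{1+c_1},\frac1{1+h}\Big\}\le\frac1{1+c_1c_2}<1-\frac{c_1c_2}{1+c_2}.$$

The first inequality is strict when $c_2<1$.

### 3.5. Approximation ratio of the potential greedy algorithm

**Theorem 2.** *The output $S$ of Algorithm 2 satisfies*

$$f(S)\ \ge\ \sum_j\alpha(\bar d_j)\,E_jP_j(O).$$

*In particular, the choice $\bar d_j=c$ gives the ratio $\alpha(c)$. For $0<c<1$, no deterministic one-pass algorithm that is told $c$ has a larger ratio, even on regular planar instances of level $c$ with four agents.*

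**Proof.** The potential was chosen to satisfy the following inequality.

**Lemma 4.** *Let $0<c<1$ and $V=V_c$. For $a,r\in[q,1]$ and $\tau=\max\{q,ar\}$,*

$$1-r\ \le\ \beta(1-a)-V(a)+V(\tau)-V(\tau/r). \tag{6}$$

**Proof.** The integrand in (3) is nonincreasing, so $V$ is convex.

*Case 1: $ar\ge q$.* With $b=ar$, we must show that

$$D:=V(b)+b/a-1+\beta(1-a)-2V(a)\ge0 .$$

Suppose first that $a\ge k$, so that $D=V(b)+b/a+ka-1-k$. If $b\ge k$, then $D=(1-a)(b/a-k)\ge0$. If $b<k$, then (3) gives $V(b)\ge1+k-2\sqrt{kb}$, and hence $D\ge(\sqrt{b/a}-\sqrt{ka})^2$.

Now suppose that $a<k$. Since $k\le\theta$, we have $V'(as)=-1/a$. The convex function $V(b)+b/a$ is therefore minimized at $b=as$, and

$$D\ge D_0(a):=k-s+s\ln(\theta/a)+\beta(1-a)-2V(a).$$

For $a\in[\theta s,k]$, put $y=\sqrt{a/\theta}\le1$. Using $-\ln y\ge(1-y)+(1-y)^2/2$, we get

$$D_0(a)=s(y^2-1-2\ln y)-2(\sqrt k-\sqrt a)^2\ \ge\ 2(\sqrt s-\sqrt{ka})^2-2(\sqrt k-\sqrt a)^2 .$$

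This is nonnegative, because $\sqrt k\ge\sqrt a\ge\theta\sqrt k$ and (1) gives

$$(\sqrt s-\sqrt{ka})-(\sqrt k-\sqrt a)=\sqrt a(1-\sqrt k)-\sqrt k(1-\sqrt\theta)\ge\sqrt k\Big(\frac{\theta(1-k)}{1+\sqrt k}-\frac{1-\theta}{1+\sqrt\theta}\Big)\ge0 .$$

On $[q,\theta s]$, the function $D_0$ is a constant plus $s\ln a-\beta a$, so it is concave. We have just shown $D_0(\theta s)\ge0$, and (1) gives $D_0(q)=\beta c-2-k+3s=0$. Thus $D_0\ge0$ on this interval too.

*Case 2: $ar<q$.* Fix $r$ and $\tau=q$. The right side of (6) is concave in $a\in[q,q/r]$, and Case 1 covers the endpoint $a=q/r$. At $a=q$, we need $V(q/r)\le\beta c-1+r$. By (3), $V(b)\le1+k-2s+s\ln(\theta s/b)$ for all $b\in(0,1]$. Hence

$$V(q/r)\le1+k-2s+s\ln(r/s)\le1+k-3s+r=\beta c-1+r. \qquad\square$$

We claim that every node satisfies

$$\alpha(\bar d_j)P_j(O)\le P_j(S)-W_j(a)+\sum_t\big[W_j(a_{<t}r_t)-W_j(a_{<t})\big]. \tag{7}$$

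If $\bar d_j<1$, use the constants and the function $V$ that belong to $\bar d_j$. The derivative of $V(e^{-\ell})$ is $\max\{e^{-\ell},\sqrt k\,e^{-\ell/2},s\}$, which is nonincreasing. By (4), $\max\{q,ar\}\le\tau_0$. So Lemmas 2 and 4 give (7).

If $\bar d_j=1$, then $W_j(b)=(1-b)/2$, and the sum in (7) is at least $a(1-r)/2$. In this case (7) follows from $1-r\le1-a+a(1-r)$.

Multiply (7) by $E_j$ and sum over $j$ to obtain

$$\sum_j\alpha(\bar d_j)E_jP_j(O)\le f(S)-\Phi(S)+\sum_t\big[\Phi(S_{<t}\cup\{O_t\})-\Phi(S_{<t})\big].$$

By the choice of $S_t$, the last sum is at most $\Phi(S)-\Phi(\varnothing)=\Phi(S)$. This proves the guarantee.

For tightness, take as nodes a large finite piece of the triangular lattice with unit edges, with all $E_j=1$. An agent of *strength* $p$ has radius $1/3$ and decay factor $-4\ln p$. An agent *on an edge* has two positions, namely the points of that edge at distance $1/4$ from an endpoint. Each position senses only the nearer endpoint, with probability $p$. Present the following agents to the algorithm.

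1. Agent 1 has strength $1-\theta$ and is on an edge $uu'$. Say it chooses $u$.
2. Agent 2 has strength $1-\theta$ and is on an edge $vv'$, where $uvv'$ is a lattice triangle avoiding $u'$. Say it chooses $v$.
3. Agent 3 has strength $1-s$ and is on the edge $uv$. Say it chooses $w\in\{u,v\}$.
4. Agent 4 has strength $1-s$ and two positions, both at distance $1/4$ from $w$.

The instance is regular and has level $1-\theta s^2=c$. The algorithm obtains $c+1-\theta$. Reversing the first three choices makes the agents sense four different nodes. By (1), the value is then

$$2(1-\theta)+2(1-s)=\beta(c+1-\theta).$$

The ratio of the algorithm is therefore at most $1/\beta$. □

By (2), $\alpha(c)>1-c/2$ for all $0<c<1$. Also, $\alpha(c)>1-c/e$ whenever $3(1-c)>(e-2)^2$, which includes all $0<c\le0.82$.

### 3.6. Approximation ratio of the guided greedy algorithm

Let $0<c<1$. Consider a finitely supported random vector $Z\in[0,1]^n$ that is not identically zero. Its length $n$ is arbitrary, and its coordinates may be dependent. We call $Z$ *admissible* if $\prod_i(1-\max Z_i)\ge1-c$, where $\max Z_i$ is the largest value of $Z_i$. Define

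$$\gamma(c)=\inf_{Z\text{ admissible}}\frac{1-\prod_i(1-\mathbb EZ_i)}{\mathbb E\big[1-\prod_i(1-Z_i)\big]}. \tag{8}$$

For real $\nu\ge1$, define also

$$\gamma_\nu(c)=\frac{1-(1-z/\nu)^\nu}{z},\qquad\text{where } z=1-(1-c)^{1/\nu}.$$

**Theorem 3.** *Let $0<c<1$.*

*(a) On instances of level at most $c$, Algorithm 3 has ratio at least $(1-\varepsilon)\gamma(c)$.*

*(b) We have $\inf_{\nu\in[1,\infty)}\gamma_\nu(c)\le\gamma(c)\le\inf_{n\in\{1,2,\dots\}}\gamma_n(c)$. Consequently,*

$$\gamma(c)\ge1-\frac{c^2}e-\frac{c(1-c)}4>1-\frac ce,\qquad\text{and}\qquad\gamma(c)=1-\frac c8+O(c^2)\ \text{ as }c\to0 .$$

*(c) For every $\varepsilon>0$, achieving the ratio $\gamma(c)+\varepsilon$ is NP-hard on instances of level at most $c$ with arbitrary rational detection probabilities.*

**Proof.** (a) Paths through network $j$ that start at state 0 correspond to full sets $S$. The map $y\mapsto y+(1-y)p$ is nondecreasing and 1-Lipschitz, so the path of $S$ ends in $[P_j(S)-M\eta_j,P_j(S)]$. Also, $E_jd_j\le f(O)$ for each $j$. Routing every flow along $O$ thus shows that the linear program has value at least $(1-\varepsilon)f(O)$.

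Decompose the optimal flow $j$ into paths. This gives a random full set $S'$ that contains each $x$ with probability $\xi_x$ and has $\mathbb EP_j(S')\ge z_j$. The vector $Z_i=p(S'_i,j)$ is admissible or zero, and $\mathbb EZ_i=\bar p_{ij}$. Hence

$$F:=\sum_jE_j\Big(1-\prod_i(1-\bar p_{ij})\Big)\ge\gamma(c)\sum_jE_jz_j\ge(1-\varepsilon)\gamma(c)f(O).$$

The number $F$ is the expected value of $f$ when the agents sample independently from $\xi$. Step (ii) fixes each choice so as to maximize the conditional expectation. Its output therefore has value at least $F$.

(b) For the upper bound, give one uniformly random coordinate of $Z\in[0,1]^n$ the value $1-(1-c)^{1/n}$, and set the others to zero. The lower bound is the content of the next lemma.

**Lemma 5.** *Let $Z$ be admissible, $z=\mathbb E[1-\prod_i(1-Z_i)]$ and $\nu=\ln(1-c)/\ln(1-z)$. Then $\nu\ge1$ and $\prod_i(1-\mathbb EZ_i)\le(1-z/\nu)^\nu$.*

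**Proof.** We have $0<z\le c$, so $\nu\ge1$. Put $\varphi(m)=1-e^{-m}$, $\ell=-\ln(1-z)$ and $T=(1-z/\nu)^{-1}\in(1,e^\ell]$.

*Step 1: multipliers.* Choose $t\in(0,\ell]$ such that $w=1-(1+t)e^{-t}$ satisfies

$$\frac{\ell w(1-z)}{z(z-w)}=1-\frac{\ln T}{T-1}. \tag{9}$$

Such a $t$ exists by continuity. Indeed, $w<z$ for $t\in[0,\ell]$, and at $t=0$ the left side vanishes while the right side is positive. At $t=\ell$ the left side is $1-\ell/(e^\ell-1)$. This is at least the right side, because $\ln T/(T-1)$ decreases in $T$.

For $m>0$, define

$$\zeta=\frac{1-w/z}{T},\qquad\psi(m)=\frac{1-w/\varphi(m)}\zeta,\qquad K(m)=\max_{0\le\mu<1}\big[\mu\psi(m)+\ln(1-\mu)\big].$$

Then $K=\psi-1-\ln\psi$ where $\psi>1$, and $K=0$ elsewhere, in particular near $m=0$. We have $\psi(\ell)=T$, and the maximum defining $K(\ell)$ is attained at $\mu=z/\nu$.

*Step 2: a linear bound on $K$.* The function $K$ is continuously differentiable. Where $\psi>1$,

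$$K'(m)=\frac w\zeta\Big(1-\frac1\psi\Big)v(v-1),\qquad v=\frac1{\varphi(m)}.$$

Since $\psi$ is affine in $v$, the factors $1-1/\psi$, $v$ and $v-1$ are positive and concave in $v$. Their product is thus log-concave in $v$. As $v$ is monotone in $m$, every superlevel set of $K'$ is an interval.

Let $\chi=K'(\ell)>0$. Equation (9) says that $K(\ell)=\chi\ell$. So $K'$ has mean $\chi$ on $(0,\ell)$. As $K'$ vanishes near 0, it exceeds $\chi$ somewhere in $(0,\ell)$. The interval $\{K'>\chi\}$ omits $\ell$ and hence lies in $(0,\ell)$, while the interval $\{K'\ge\chi\}$ contains $\ell$.

It follows that $K(m)-\chi m$ first decreases from 0, is then nondecreasing until it returns to 0 at $\ell$, and is nonincreasing afterwards. Hence $K(m)\le\chi m$ for all $m>0$.

*Step 3: one coordinate.* Let $\Lambda(m)=\int_0^me^{-\max\{u,t\}}du$. Then $\varphi(m)\le w+\Lambda(m)$, with equality for $m\ge t$. We claim that

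$$\frac{\mu\Lambda(m)}{\zeta\varphi(m)}+\ln(1-\mu)\le\chi m\qquad\text{for }m>0,\ 0\le\mu\le\varphi(m). \tag{10}$$

For $m\ge t$, the left side is at most $K(m)$, and Step 2 applies. For $m<t$, write $\mu=\sigma\varphi(m)$ and fix $\sigma\in[0,1]$. The left side becomes $\sigma e^{-t}m/\zeta+\ln(1-\sigma+\sigma e^{-m})$. This is convex in $m\in[0,t]$, vanishes at 0 and is at most $\chi t$ at $t$. So (10) holds.

*Step 4: summation.* Discard the coordinates that are identically zero. Put $Y_i=-\ln(1-Z_i)$ and $m_i=\max Y_i$, so that $\sum_im_i\le\nu\ell$. The function $\Lambda$ is concave with $\Lambda(0)=0$, hence subadditive. The ratio $\Lambda/\varphi$ is nondecreasing, because $\Lambda'/\varphi'$ is. Therefore

$$1-\prod_i(1-Z_i)=\varphi\Big(\sum_iY_i\Big)\le w+\sum_i\Lambda(Y_i)\le w+\sum_iZ_i\frac{\Lambda(m_i)}{\varphi(m_i)} .$$

Take expectations and apply (10) with $\mu=\mathbb EZ_i$ and $m=m_i$. This gives

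$$\frac{z-w}\zeta+\sum_i\ln(1-\mathbb EZ_i)\le\chi\nu\ell=\nu K(\ell)=zT+\nu\ln(1-z/\nu).$$

Since $(z-w)/\zeta=zT$, the lemma follows. □

To derive the explicit bounds, write $1-\gamma_\nu(c)=H(z)/z$, where $H(z)=(1-z/\nu)^\nu-1+z$ and $z\le c$. For fixed $z$, the power $(1-z/\nu)^\nu$ increases with $\nu$. If $\nu\le2$, it follows that $H(z)/z\le z/4\le c/4$.

If $\nu\ge2$, then $c\ge z(2-z)$, and

$$H(z)\le e^{-z}-1+z=z^2\int_0^1(1-y)e^{-zy}dy\le z^2\Big(\frac{1-z}2+\frac ze\Big).$$

The last step uses the convexity of the integral in $z\in[0,1]$. Hence

$$\frac{H(z)}{cz}\le\frac1e-\Big(\frac2e-\frac12\Big)\frac{1-z}{2-z}\le\frac ce+\frac{1-c}4 .$$

The right side is at least $1/4$, so this bound holds for all $\nu\ge1$. This proves the first consequence.

For the second, note that $H(0)=H'(0)=0$ and $H''\le(1-1/\nu)/(1-c)$ on $[0,c]$. Using $z\le-\ln(1-c)/\nu$ and $(1-1/\nu)/\nu\le1/4$, we obtain

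$$1+\frac{\ln(1-c)}{8(1-c)}\le\gamma(c)\le\gamma_2(c)=\frac{3+\sqrt{1-c}}4 .$$

Both sides are $1-c/8+O(c^2)$.

(c) We use the following form of Label Cover (Barman et al., 2020, Proposition 3.2). The input is an $n$-uniform hypergraph with edge set $\mathcal E$, a label set $[L]$, and maps $\pi_{e,v}:[L]\to[R]$ for $v\in e\in\mathcal E$. A labelling of the vertices gives each edge $n$ projected labels. For fixed $n\ge2$ and $\varepsilon'>0$, and a sufficiently large constant $R$, it is NP-hard to distinguish two cases:

- YES: under some labelling, the projected labels of every edge are all equal.
- NO: under every labelling, at most an $\varepsilon'$ fraction of the edges have two equal projected labels.

Fix an admissible $Z$ whose ratio $z'/z$ in (8) is below $\gamma(c)+\varepsilon/2$, where $z'$ is the numerator and $z$ the denominator. By rounding its values down and perturbing its probabilities, we may take its law to be rational. By adding a zero coordinate, we may assume $n\ge2$. Set $\varepsilon'=\varepsilon z/2$.

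The agents are the vertices, and their strategies are the labels. The nodes are the pairs $(e,\omega)$ with $e\in\mathcal E$ and $\omega=(\omega^1,\dots,\omega^R)\in(\operatorname{supp}Z)^R$. Such a node has event probability $|\mathcal E|^{-1}\prod_{b=1}^R\Pr(Z=\omega^b)$.

If $v$ is the $i$-th vertex of $e$, label $x$ of $v$ detects at $(e,\omega)$ with probability $\omega_i^{\pi_{e,v}(x)}$. Vertices outside $e$ do not sense this node. The instance has polynomial size, and its level is at most $c$ by admissibility.

An edge whose projected labels are all equal contributes $z/|\mathcal E|$ to $f$. An edge whose projected labels are pairwise distinct contributes $z'/|\mathcal E|$, by independence. No edge contributes more than $1/|\mathcal E|$. The optimum is thus at least $z$ in the YES case, and at most $z'+\varepsilon'<(\gamma(c)+\varepsilon)z$ in the NO case. □

## 4. Numerical comparison

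Table 1 evaluates the guarantees that depend only on $c$. Its last column shows the two bounds of Theorem 3(b), minimized numerically. The entries are rounded and play no part in the proofs.

**Table 1.** Guarantees for different levels $c$.

| $c$ | $1/(1+c)$ | Algorithm 1: $1-c/2$ | Algorithm 2: $\alpha(c)$ | $1-c/e$ | Algorithm 3: $\gamma(c)$ |
|---|---|---|---|---|---|
| 0.50 | 0.667 | 0.750 | 0.846 | 0.816 | 0.927–0.927 |
| 0.75 | 0.571 | 0.625 | 0.740 | 0.724 | 0.874–0.875 |
| 0.90 | 0.526 | 0.550 | 0.650 | 0.669 | 0.826–0.829 |
| 0.99 | 0.503 | 0.505 | 0.546 | 0.636 | 0.761–0.761 |

The parameter $c_2$ strengthens the guarantee of Algorithm 1. On a regular instance with $c_1=c_2=0.6$, the bounds $1/(1+h)$ and $1/(1+c_1)$ are $0.526$ and $0.625$, while Theorem 1 gives $0.775$.

If an agent can stand exactly on a node, then $c=1$, and both $1-c/2$ and $\alpha(c)$ fall to $1/2$. The node-by-node bound of Theorem 2 with $\bar d_j=d_j$ still improves on $1/2$ whenever part of the optimal value comes from nodes of lower level.

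## 5. Conclusions

We determined the worst-case ratio of the sequential greedy algorithm in terms of the level and the residual gain. On regular instances, these are the parameters $c_1$ and $c_2$ of Lee et al. (2021). For each level below 1, we also found the best deterministic one-pass ratio. For arbitrary detection probabilities, we identified the polynomial-time threshold, assuming P ≠ NP.

Three questions remain open. The first is whether $\gamma(c)$ always equals the upper bound in Theorem 3(b). The second is whether planar geometry allows a polynomial-time ratio above $\gamma(c)$. The third is how much a one-pass algorithm gains from randomization or from a random order of agents.

## References

Agrawal, S., Ding, Y., Saberi, A., Ye, Y., 2010. Correlation robust stochastic optimization. In: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms.

Barman, S., Fawzi, O., Fermé, P., 2020. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

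Buchbinder, N., Feldman, M., Filmus, Y., Garg, M., 2018. Online submodular maximization: beating 1/2 made simple. arXiv:1807.05529.

Conforti, M., Cornuéjols, G., 1984. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado-Edmonds theorem. Discrete Applied Mathematics 7 (3), 251–274.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45 (4), 634–652.

Filmus, Y., Ward, J., 2014. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM Journal on Computing 43 (2), 514–542.

Fisher, M.L., Nemhauser, G.L., Wolsey, L.A., 1978. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study 8, 73–87.

Gairing, M., 2009. Covering games: approximation through non-cooperation. In: Internet and Network Economics. Springer, pp. 184–195.

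Konda, R., Chandan, R., Grimsman, D., Marden, J.R., 2022. Optimal utility design of greedy algorithms in resource allocation games. arXiv:2204.10364.

Lee, J., Kim, G., Moon, I., 2021. A mobile multi-agent sensing problem with submodular functions under a partition matroid. Computers & Operations Research 132, 105265.

Sviridenko, M., Vondrák, J., Ward, J., 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. Mathematics of Operations Research 42 (4), 1197–1218.

Welikala, S., Cassandras, C.G., 2024. Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms. arXiv:2403.14028.
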